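\documentclass{llncs}

\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{myreduction}{Reduction}

\newcommand{\like}{\textsc{Like}}
\newcommand{\blike}{\textsc{Balanced Like}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\Trade}{\mathsf{Trade}}
\newcommand{\Contest}{\mathsf{Contest}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\High}{\mathsf{High}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\Flush}{\mathsf{Flush}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Long-Run Outcomes of Balanced Like under Periodic Arrivals: A Sharp Threshold for Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \blike\ mechanism gives each arriving item to a random agent with fewest items among those who like it. We suppose that items arrive independently from a known schedule of distributions that repeats every day, and we ask how often in the long run a given agent gets the item that arrives at a given moment of the day. Let there be twelve agents, let each item be liked by at most two of them, and let all arrival probabilities be $0$, $1/2$ or $1$. We prove that every fixed additive error above $1/4$ can be achieved in polynomial time, and that no algorithm, however slow, achieves an error below $1/4$. With $k+10$ agents and items liked by at most $k$ of them, the threshold is $(k-1)/(2k)$. With twelve agents, it is also undecidable whether an agent can ever get a given item and, for utilities in $\{0,1,2\}$, whether a given misreport pays in the long run.
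\end{abstract}

\section{Introduction}\label{sec:intro}

A food bank divides donations among charities as they come in, and it does so day after day. Its suppliers tend to keep to a routine. A charity that knows the routine may well ask what share of the morning bread it will get over time.

Aleksandrov et al.~\cite{aagw} analysed two mechanisms for such online problems. \like\ draws lots among all agents who like the current item. \blike\ restricts the draw to those of them who hold fewest items. Aleksandrov and Walsh~\cite{aw} showed that this restriction makes outcomes harder to predict. Outcomes of \blike\ for a fixed ordering are tractable with two agents, but exact outcomes are $\#$P-hard and necessary outcomes are coNP-hard when the number of agents is unbounded. They also considered arrivals from a distribution that depends on the moment, and they proposed the estimation of outcomes as a direction for future work.

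These results leave room for optimism. For a constant number of agents and independent arrivals, a dynamic program gives exact outcomes in time polynomial in the number of moments~\cite{aagw}. Sampling gives additive estimates for any number of agents. Moreover, the mechanism keeps correcting imbalances, so one might expect a long enough trial period to reveal its long-run behaviour. We determine how far this hope is justified.

\emph{Our contributions:} We extend the model of~\cite{aw} by repeating its arrival distribution every day, with independent arrivals. We study the long-run probability that an agent gets an item liked by at most $k\geq 2$ agents. The threshold for the additive error turns out to be
\[
\eta_k=\frac{k-1}{2k}.
\]
No algorithm achieves an error below $\eta_k$, even with $k+10$ agents and arrival probabilities in $\{0,1/2,1\}$ (Theorem~\ref{thm:lower}). For any fixed number of agents, error $\eta_k+\epsilon$ is achievable in time polynomial in the input size, in $1/\epsilon$ and in the common denominator of the arrival probabilities (Theorem~\ref{thm:upper}). The problem thus passes directly from tractable to uncomputable. For large $k$, no algorithm has a much better guarantee than always answering $1/2$. The same construction shows that possible outcomes and profitable manipulations over an unbounded horizon are undecidable with twelve agents (Theorems~\ref{thm:possible} and~\ref{thm:manip}). Finally, every positive error is achievable if there are only two agents, or if every delivery can fail (Theorems~\ref{thm:two} and~\ref{thm:fail}).

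\section{Preliminaries}\label{sec:prem}

{\bf Allocation instance:} An instance $\mathcal{I}=(A,O,U,\Delta)$ consists of a set $A$ of $n$ agents, a finite set $O$ of items, non-negative utilities $U$ and a rational matrix $\Delta=(\delta_{o\nu})$. A \emph{day} has $m$ moments. At moment $\nu$ of each day one item arrives, and it is a copy of $o$ with probability $\delta_{o\nu}$, independently of everything before. We write $D$ for the least common denominator of the entries of $\Delta$. The set $S_o$ contains the agents who \emph{like} $o$, that is, who have positive utility for it. An item is \emph{private} to $i$ if $S_o=\{i\}$. Agents bid sincerely, except in Section~\ref{sec:manip}.

{\bf Mechanism:} The \emph{load} of an agent is the number of items they have received since the start of the first day. With \blike, the agents of least load in $S_o$ are \emph{feasible} for $o$, and a uniformly random feasible agent receives it. An item that nobody likes is discarded.

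{\bf Long-run outcomes:} Fix an agent $a$ and a moment $\nu$. Let $P_T$ be the expected fraction of the first $T$ days on which $a$ receives the item at moment $\nu$. A number $\theta$ is an \emph{$\eta$-estimate} if
\[
\limsup_{T\to\infty}|P_T-\theta|\leq\eta.
\]
This definition does not presuppose that $P_T$ converges, although it does converge in all our hard instances. With \like, $P_T$ equals $\sum_{o:a\in S_o}\delta_{o\nu}/|S_o|$ for every $T$. From now on we consider only \blike.

{\bf Counter machines:} A two-counter machine has states $0,\ldots,H-1$ and a halting state. A non-halting \emph{configuration} $(\sigma,\alpha,\beta)$ consists of a state and two non-negative counters. The state, together with which counters are zero, determines the next state and a change in $\{-1,0,1\}$ to each counter. A counter at zero is never decreased. It is undecidable whether such a machine halts from $(0,0,0)$~\cite{minsky}. By adding states that empty the counters, we may assume that a halting step is taken only when both counters are zero, and leaves them at zero.

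{\bf Markov chains:} We use Foster's criterion~\cite{foster} in the following form. If a non-negative function of the state decreases in expectation by at least $1$ in each step taken outside a set $E$, then the chain reaches $E$ in finite expected time from every state. We write $|x|$ for the Euclidean norm, $e_i$ for a unit vector and $t^+$ for $\max(t,0)$.

Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} gives the matching algorithm and the two easier cases. Section~\ref{sec:manip} turns to manipulations.

\section{Items Arriving from a Repeated Distribution}\label{sec:lower}

We study the following two problems.

\begin{center}
\fbox{\begin{minipage}{0.44\textwidth}
{\sc LongRunPossibleItem}\\
Input: $\mathcal{I}$, agent $a$, moment $\nu$.\\
Question: $P_T>0$ for some $T$?
\end{minipage}}
\hspace{0.1cm}
\fbox{\begin{minipage}{0.44\textwidth}
{\sc LongRunEstimate}$(\eta)$\\
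Input: $\mathcal{I}$, agent $a$, moment $\nu$.\\
Output: a rational $\eta$-estimate.
\end{minipage}}
\end{center}

Our instance guesses the run of a counter machine, one step per day, and two guard agents record wrong guesses. A long run is very unlikely to be guessed correctly. To obtain a constant gap, we make the instance restart after errors with probability $1$, in such a way that a restart never produces a false configuration. If the machine halts, then a group of observer agents eventually gets one extra item. This single item changes forever how they share another one.

\subsection{The Construction}

We compose the day from blocks of moments called \emph{instructions}. The length of each is a multiple of $n$, and no item is discarded. Between instructions, the \emph{level} $x_i$ of agent $i$ is their load minus the average load. The \emph{state} $x$ is therefore an integer vector with sum $0$, and initially $x=0$. We say that a \emph{token moves} from $i$ to $j$ if $x$ changes by $e_j-e_i$. There are two basic instructions.

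\begin{itemize}
\item $\Move(i,j,h)$, for an integer $h\geq0$. First come $h$ private items of $j$. Then comes one item liked by exactly $i$ and $j$. Last come $h$ private items of $i$, one of $j$ and $h+1$ of every other agent. A token moves from $i$ to $j$ with certainty if $x_i-x_j>h$, and with probability $1/2$ if $x_i-x_j=h$. Otherwise the state is unchanged.
\item $\Trade(i,j)$. At each of two moments, a private item of $i$ or a private item of $j$ arrives, with probability $1/2$ each. Then comes one private item of every other agent. A token moves from $i$ to $j$ with probability $1/4$, and from $j$ to $i$ with probability $1/4$. Otherwise the state is unchanged.
\end{itemize}

The agents are eight \emph{workers} $r,s,\bar s,q,q',u,v,z$, two \emph{guards} $b,c$ and $k$ \emph{observers} $a_1,\ldots,a_k$. We call
\[
\Low(i,h)=\Move(b,i,h)\qquad\text{and}\qquad\High(i,h)=\Move(i,c,h)
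\]
\emph{tests}. A test \emph{passes} if no token moves, and \emph{fails} otherwise. Thus $\Low(i,h)$ can pass iff $x_i\geq x_b-h$, and $\High(i,h)$ can pass iff $x_i\leq x_c+h$. We abbreviate
\[
\Zero(i)=\Low(i,0),\High(i,0)\qquad\text{and}\qquad\Flush(i)=\Trade(r,i),\Zero(r).
\]
One further instruction, $\Contest$, brings a private item of each of $a_2,\ldots,a_k$, then an item $o^*$ liked by exactly the observers, and then a private item of each worker and guard. If $a_1$ gets $o^*$, the state is unchanged. If another observer gets it, a token moves from $a_1$ to that observer.

Fix a counter machine $\mathcal{M}$. The \emph{code} of a non-halting configuration $(\sigma,\alpha,\beta)$ has
\[
x_q=8\sigma,\qquad x_u=5\alpha,\qquad x_v=5\beta,\qquad x_z=-(8\sigma+5\alpha+5\beta)
\]
and all other levels $0$. The \emph{halting code} has $x_q=-2$, $x_z=2$ and all other levels $0$.

Let $\chi_u,\chi_v\in\{0,1\}$ indicate whether $\alpha>0$ and whether $\beta>0$. The number $\tau=4\sigma+\chi_u+2\chi_v\in\{0,\ldots,4H-1\}$ determines $\sigma,\chi_u,\chi_v$. It therefore determines the next state $\sigma'$ and the changes $d_u,d_v$ to the counters. Define a vector $w_\tau$ by
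\[
w_\tau(q)=-2\tau,\quad w_\tau(q')=8\sigma',\quad w_\tau(u)=2\chi_u+5d_u,\quad w_\tau(v)=4\chi_v+5d_v,
\]
where $8\sigma'$ is replaced by $-2$ for a halting step. The entry $w_\tau(z)$ makes the sum $0$, and all other entries are $0$.

We join these vectors by a path $\gamma_0=0,\gamma_1,\ldots,\gamma_K$ that visits $w_0,\ldots,w_{4H-1}$ in order. Each step moves one token between $z$ and one of $q,q',u,v$. To reach the next vector $w_\tau$, first lower the $q$-entry by $1$. Then adjust the entries of $q',u,v$. Finally change the $q$-entry by $1$, upwards if $\tau=0$ and downwards otherwise. In this way, \emph{the only points of the path with an even $q$-entry are $\gamma_0$ and the vectors $w_\tau$.}

\begin{myreduction}\label{red}\em
Let $k\geq2$, $N\geq1$ and $V=\{r,s,\bar s,q,q',u,v,c\}$. The instance $\mathcal{I}_{\mathcal{M},k,N}$ has the $k+10$ agents above and 0/1 utilities. Its day consists of the following instructions.

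\smallskip\noindent{\bf Simulation:}
\begin{enumerate}[label=S\arabic*.,noitemsep,topsep=2pt,leftmargin=2.5em]
\item For each worker $i\neq r$: $\Move(r,i,1)$, $\Flush(i)$, $\Move(i,r,1)$, $\Flush(i)$.
\item Twice: $\Move(u,r,1)$, $\Flush(q)$. Then four times: $\Move(v,r,1)$, $\Flush(q)$.
\item $K$ copies of $\Trade(s,\bar s)$, followed by $\Low(s,0)$, $\High(s,K)$.
\item For $h=K,\ldots,1$, where $\gamma_h-\gamma_{h-1}=e_i-e_j$:\\
$\Move(s,r,h)$, $\High(s,h-1)$, $\Flush(i)$, $\Move(r,\bar s,h)$, $\Low(\bar s,h-1)$, $\Flush(j)$.
\item $\Zero(q)$, then $8H$ copies of $\Trade(q,q')$, then $\Zero(q')$.
\end{enumerate}
{\bf Restart:}
\begin{enumerate}[label=R\arabic*.,noitemsep,topsep=2pt,leftmargin=2.5em]
\item $\Trade(r,z)$, $\Trade(r,z)$, $\Low(r,0)$, $\Move(c,r,2)$, $\High(r,0)$.
\item $\Move(z,b,2)$.
\item $\Low(q,3)$, and $\Low(i,1)$ for each $i\in V\setminus\{q\}$.
\item $\Move(b,a_1,1)$.
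\item $\Low(i,0)$ for each $i\in V$.
\end{enumerate}
{\bf Observation:} $\Contest$, and then $N$ copies of $\Move(a_i,a_1,1)$ for each $i=2,\ldots,k$.
\end{myreduction}

All arrival probabilities lie in $\{0,1/2,1\}$, and every item other than $o^*$ is liked by at most two agents. We say that a \emph{signal} occurs when a token moves in R4.

\subsection{Possible Outcomes}

Call an execution of S1--S5 \emph{clean} if it has positive probability and all its tests pass.

\begin{lemma}\label{lem:step}
Start S1--S5 at the code of a non-halting configuration. Some clean execution ends at the code of the next configuration. Every clean execution ends at that code or at $0$.
\end{lemma}

\begin{proof}
The guards stay at level $0$ in a clean execution. Hence, if $x_r\in\{-1,0,1\}$, then $\Flush(i)$ can be executed cleanly, and doing so necessarily adds $x_r$ to $x_i$ and resets $x_r$ to $0$. In particular, S1 has no net effect.

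In S2, a counter agent at level $0$ gives no token. One that starts at level at least $5$ has level at least $2$ before each of its moves, and so gives a token every time. Thus $u$ loses $2\chi_u$ tokens, $v$ loses $4\chi_v$ tokens, and $x_q$ becomes $2\tau$. After S3 we have $x_s=-x_{\bar s}=\ell$, where the possible values of $\ell$ are exactly $0,\ldots,K$.

We claim that round $h$ of S4 begins with $x_s=-x_{\bar s}=\min(\ell,h)$ and $x_r=0$. This holds for $h=K$. If $\ell<h$, neither $\Move(s,r,h)$ nor $\Move(r,\bar s,h)$ can move a token, all tests can pass, and the round has no effect. If $\ell\geq h$, each of these two instructions meets a tie, and the test after it can pass iff the token moves. The round then leaves $x_s=-x_{\bar s}=h-1$, and its two flushes add $e_i-e_j$. This proves the claim. Altogether, S4 returns $s$ and $\bar s$ to level $0$ and adds $\gamma_\ell$ to the other levels.

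Now $\Zero(q)$ can pass iff $\gamma_\ell(q)=-2\tau$. By the choice of the path, this means that $\gamma_\ell=w_\tau$ or $\tau=\ell=0$. In the latter case the state is $0$. The rest of S5 can be executed cleanly because $|x_{q'}|\leq8H$, and it necessarily transfers the level of $q'$ to $q$. If $\gamma_\ell=w_\tau$, the result is the next code. \qed
\end{proof}

\begin{lemma}\label{lem:signal}
Every day starts with $x_b\leq0$. A signal can occur only if the state just before R2 is the halting code, and at most one signal ever occurs. Before it, all observers have level $0$. After it, one observer has level $1$ and the others have level $0$.
\end{lemma}

\begin{proof}
We use induction over the days. The observation phase does nothing if all observers have level $0$. If one has level $1$ and the others have level $0$, it can only pass that token among them.

Only R2 can raise $x_b$, and only by $1$. Suppose that $x_b\geq1$ just before R4, as a signal requires. Then $x_b=0$ before R2, a token moved in R2, and all tests in R3 passed. So, just before R4, we have $x_b=1$, $x_z\geq1$, $x_q\geq-2$, and all other levels are non-negative. The levels sum to $0$, so all these inequalities are equalities. The state before R2 was therefore the halting code. In particular all observers had level $0$, so there was no earlier signal. Finally, $\Low(q,0)$ in R5 takes a token from $b$ unless $b$ has already lost one since R3. Hence the day ends with $x_b\leq0$. \qed
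\end{proof}

\begin{lemma}\label{lem:iff}
From state $0$ at the start of a day, a signal has positive probability iff $\mathcal{M}$ halts.
\end{lemma}

\begin{proof}
A non-halting code has $x_r=x_b=x_c=0$, $x_z\leq0$ and $x_i\geq0$ for $i\in V$. So R1--R5 can leave it unchanged. If $\mathcal{M}$ halts, Lemma~\ref{lem:step} therefore lets us reach the halting code after S5 of some day. Then R1 can do nothing, R2 can move a token, all tests in R3 can pass, and R4 can move a token.

Suppose now that $\mathcal{M}$ does not halt. We show that no signal occurs and that, after each of S5, R1 and R5, the state has one of three types:
\begin{enumerate}[label=(\Alph*),noitemsep,topsep=2pt,leftmargin=2.5em]
\item $x_b\leq-1$;
\item $x_b=0$ and $x_c\geq1$;
\item $x$ is the code of a configuration that $\mathcal{M}$ reaches.
\end{enumerate}
The state $0$ has type (C).

\emph{S1--S5.} The guards change only through failed tests, which lower $x_b$ or raise $x_c$. So we end in (A) or (B), unless we start in (C) and the execution is clean. In that case Lemma~\ref{lem:step} gives (C).

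\emph{R1.} The level of $b$ cannot rise. So we end in (A), unless $x_b=0$ throughout. In that case $\Low(r,0)$ passes, so $x_r\geq0$ and $c$ can lose a token only if $x_c\geq2$. Hence (B) is preserved. From (C), agent $c$ loses no token. If $\High(r,0)$ fails, we get (B). If it passes, then $x_r=0$, the two trades had no net effect, and we remain in (C).

\emph{R2--R5.} The halting code has none of the three types, so there is no signal by Lemma~\ref{lem:signal}. By the same lemma we end with $x_b\leq0$, and we need only consider ending with $x_b=0$. If no token moves in R2, then no test fails and the state is unchanged. Suppose that a token moves in R2. We did not start in (C), since there $x_z\leq0=x_b$. If we started in (B), we end in (B), because $c$ loses no token here. If we started in (A), then $x_b$ was $-1$ and no test failed. The move in R2 leaves $x_z\geq0$, and the tests in R5 show that $x_i\geq0$ for all $i\in V$. All levels are thus non-negative, so $x=0$. \qed
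\end{proof}

\begin{theorem}\label{thm:possible}
With $12$ agents, 0/1 utilities, items liked by at most two agents and arrival probabilities in $\{0,1/2,1\}$, problem {\sc LongRunPossibleItem} is undecidable.
\end{theorem}

\begin{proof}
Consider $\mathcal{I}_{\mathcal{M},2,1}$. Before a signal, $a_1$ receives every copy of $o^*$. On the day of a signal, $a_2$ receives it with probability $1/2$. By Lemma~\ref{lem:iff}, agent $a_2$ can receive $o^*$ iff $\mathcal{M}$ halts. \qed
\end{proof}

\subsection{Estimated Outcomes}

We next show that the instance recovers from every error.

\begin{lemma}\label{lem:steer}
Suppose that $\mathcal{M}$ halts. From every state that can occur at the start of a day before the signal, a signal has positive probability.
\end{lemma}

\begin{proof}
Suppose that no signal is possible from some such state. The observers then stay at level $0$. Consider the non-negative integer
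\[
\Phi(x)=2|x|^2+x_b-x_c .
\]
Moving a token from $i$ to $j$ changes $2|x|^2$ by $4(1-(x_i-x_j))$. Hence any move with $x_i-x_j\geq2$ lowers $\Phi$. So does a failed test with $x_i-x_j=1$.

Call an execution \emph{quiet} if no trade and no tie moves a token. Quiet executions of any finite length have positive probability. Only tests use the threshold $h=0$, so every move in a quiet execution lowers $\Phi$.

Among the states reachable from the given one at the start of a day, let $x$ minimize $\Phi$. A smaller value is not reachable during a day either, as we could finish that day quietly. Therefore a quiet day from $x$ moves no token, and we can arrive at any instruction in state $x$. By Lemma~\ref{lem:iff}, we have $x\neq0$.

Since $\Zero(r)$ passes in state $x$, we have $x_b\leq x_r\leq x_c$. We claim that $x_b\leq x_i\leq x_c$ for every other worker $i$ as well. If $x_i>x_c$, let the trade of a $\Flush(i)$ in S1 move a token from $i$ to $r$. If $x_i-x_r\geq2$, this lowers $\Phi$. Otherwise it preserves $\Phi$ and lifts $r$ to level $x_c+1$, and then $\High(r,0)$ fails and lowers $\Phi$. Both contradict minimality. The case $x_i<x_b$ is symmetric. As $x\neq0$ has sum $0$, it follows that $x_b\leq-1$ and $x_c\geq1$.

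Minimality, applied to the instructions in R1 and R2, also gives
\[
x_c-x_r\leq1,\qquad x_r-x_z\leq1,\qquad x_z-x_b\leq1.
\]
Thus $x_r\geq0\geq x_z$, and $(x_r,x_z)$ is $(0,-1)$, $(0,0)$ or $(1,0)$. In R1, let the trades move one or two tokens from $r$ to $z$, so that $r$ has level $-1$. Then $\Low(r,0)$ can pass, a token can move from $c$ to $r$, and $\High(r,0)$ can pass. The levels of $(r,z)$ are now $(0,0)$, $(0,1)$ or $(0,2)$, respectively. In the last two cases, let R2 move a token from $z$ to $b$.

In every case $x_r^2+x_z^2$ has not grown. The level of $c$ has moved one step towards $0$, which lowers $2x_c^2-x_c$. The level of $b$ has stayed or moved one step towards $0$, which does not raise $2x_b^2+x_b$. So $\Phi$ has decreased, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:as}
If $\mathcal{M}$ halts, then a signal occurs with probability $1$.
\end{lemma}

\begin{proof}
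A trade raises $|x|^2$ by $1$ in expectation. By Lemma~\ref{lem:signal}, $\Contest$ leaves it unchanged. The instruction $\Move(i,j,h)$ changes it by at most $2+2h-2(x_i-x_j)^+$. Within a day, levels change by at most the number of instructions. Hence, over a day that starts in state $x$, the expected change of $|x|^2$ is at most
\[
C_0-2\sum_{(i,j)}(x_i-x_j)^+ .
\]
Here $C_0$ depends only on the instance, and the sum is over the pairs $(i,j)$ for which some $\Move(i,j,h)$ occurs in the day.

These pairs form a strongly connected digraph on the workers and guards. Indeed, S1 links $r$ with every other worker in both directions, and $(b,r)$, $(z,b)$, $(r,c)$ and $(c,r)$ all occur. Following a path from a highest to a lowest of these ten agents shows that the sum is at least the difference of their levels. Before the signal, the ten levels sum to $0$. So the expected change is at most $-1$ outside a finite set $E$ of states that can occur before the signal.

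By Foster's criterion, with probability $1$ either the signal occurs or infinitely many days start in $E$. By Lemma~\ref{lem:steer} and the finiteness of $E$, there are $T_0$ and $p>0$ such that, from each state in $E$, the signal occurs within $T_0$ days with probability at least $p$. The claim follows. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k\geq2$ and $\eta<\eta_k$. No algorithm solves {\sc LongRunEstimate}$(\eta)$ on all instances with $k+10$ agents, 0/1 utilities, arrival probabilities in $\{0,1/2,1\}$, one item liked by $k$ agents and all other items liked by at most two agents.
\end{theorem}

\begin{proof}
We may assume that $\eta$ is rational. Choose $N$ with $2\eta<1-1/k-2^{-N}$. Consider $\mathcal{I}_{\mathcal{M},k,N}$, agent $a_1$ and the moment of $o^*$. If $\mathcal{M}$ does not halt, there is no signal, and $P_T=1$ for all $T$.

If $\mathcal{M}$ halts, then with probability $1$ the observers hold exactly one token from some day on. If $a_1$ holds it when $\Contest$ starts, all observers are feasible for $o^*$ and $a_1$ wins with probability $1/k$. Otherwise $a_1$ wins with certainty. A token that is not with $a_1$ after $\Contest$ returns to $a_1$ that day with probability $1-2^{-N}$. So whether $a_1$ holds the token at the start of $\Contest$ is an ergodic two-state Markov chain, and the stationary probability that $a_1$ does not hold it is at most $2^{-N}$. Hence $P_T$ converges to a limit in $[1/k,1/k+2^{-N}]$.

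An $\eta$-estimate is thus at least $1-\eta$ if $\mathcal{M}$ does not halt, and at most $1/k+2^{-N}+\eta<1-\eta$ if it does. Computing one would decide the halting problem. \qed
\end{proof}

Each $P_T$ is computable. So no computable rule for the length $T$ of a trial period can guarantee that $P_T$ is an $\eta$-estimate for a fixed $\eta<\eta_k$.

\section{Matching Estimates}\label{sec:upper}

\subsection{The Case of $n$ Agents}

We first split the agents into blocks within which loads stay close. We then bound how much the starting loads of a block can matter.

We ignore items that never arrive or that nobody likes, and put $\lambda_o=\sum_\nu\delta_{o\nu}$. A \emph{fractional allocation} consists of numbers $y_{oi}\geq0$ for $i\in S_o$ with $\sum_iy_{oi}=\lambda_o$. It gives agent $i$ the \emph{rate} $\sum_oy_{oi}$. Let $\rho$ be the unique rate vector of least Euclidean norm, as in Hajek's balanced assignments~\cite{hajek}. Let $Y$ be the set of fractional allocations with rates $\rho$, and let
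\[
R_o=\{i\in S_o: y_{oi}>0\text{ for some }y\in Y\}.
\]
Every agent in $R_o$ has the least rate in $S_o$, as otherwise shifting a little of $o$ would lower the norm. Consequently, the rates of all agents that share a given rate add up to a sum of some of the $\lambda_o$. So every $\rho_i$ is a multiple of $1/Q$, where $Q=D\cdot n!$. As $Y$ is a transportation polytope, the entries of its vertices are multiples of $1/Q$ too. For each $i\in R_o$, there is thus some $y\in Y$ with $y_{oi}\geq1/Q$.

The \emph{blocks} are the connected components of the hypergraph on $A$ with edges $R_o$. The \emph{spread} of a block is its largest load minus its smallest load. A copy of $o$ is \emph{stray} if it goes to an agent outside $R_o$. Let $X(t)$ be the load vector after $t$ days, and put $C=4nm^2Q$.

\begin{lemma}\label{lem:blocks}
For every $T$, the expected spread of a block in $X(t)$, averaged over $t=0,\ldots,T-1$, is at most $C$. The expected number of stray items in the first $T$ days, divided by $T$, tends to $0$.
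\end{lemma}

\begin{proof}
Let $Z=Z(t)=X(t)-t\rho$, $\mu_o=\min_{i\in R_o}Z_i$ and $J=X(t+1)-X(t)$. Suppose that a copy of $o$ goes to $j$ on day $t+1$. For each $i\in R_o$ we have $X_j(t)\leq X_i(t)+m$ and $\rho_j\geq\rho_i$. Hence $Z_j\leq\mu_o+m$. Conditionally on $X(t)$, this gives $\Ex\langle Z,J\rangle\leq\sum_o\lambda_o\mu_o+m^2$. Also $|J-\rho|^2\leq2m^2$, since both vectors are non-negative with sum at most $m$. For every $y\in Y$, we obtain
\begin{equation}\label{eq:drift}
\Ex\bigl[\,|Z+J-\rho|^2-|Z|^2\bigm|X(t)\bigr]\leq4m^2-2\sum_o\sum_{i\in R_o}y_{oi}(Z_i-\mu_o).
\end{equation}
All terms of the double sum are non-negative. Sum over $t<T$, using $Z(0)=0$ and a $y$ with $y_{oi}\geq1/Q$. This shows that the time average of $\Ex(Z_i-\mu_o)$ is at most $2m^2Q$ for each $i\in R_o$. Agents $i,j\in R_o$ have equal rates, so the time average of $\Ex|X_i-X_j|$ is at most $4m^2Q$. Adding over a spanning tree of the block proves the first claim.

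Summing \eqref{eq:drift} also gives $\Ex|Z(T)|^2\leq4m^2T$, so $\Ex X(T)/T\to\rho$. The expected numbers of copies of $o$ given to $i$ in the first $T$ days, divided by $T$, form a fractional allocation. Every limit point of this bounded sequence of allocations lies in $Y$. This proves the second claim. \qed
\end{proof}

Let $B$ be the block of agent $a$. The \emph{block process} runs \blike\ on $B$ alone. It offers $o$ to the agents in $R_o$ if $R_o\subseteq B$, and ignores $o$ otherwise. Let $g_W(\xi)$ be the expected fraction of the first $W$ days on which $a$ gets the item at moment $\nu$, when the block process starts from loads $\xi$. Adding a constant to all entries of $\xi$ does not change $g_W(\xi)$.

We \emph{couple} two processes by giving them the same arrivals and, at each moment, the same fresh uniformly random order of the agents. Each process gives the item to its first feasible agent in this order.

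\begin{lemma}\label{lem:window}
For each fixed $W$, we have $P_T-\frac1T\sum_{t<T}\Ex\,g_W(X_B(t))\to0$. In particular, if $\theta\in[0,1]$ and $|g_W(\xi)-\theta|\leq\eta$ for all $\xi\in\{0,\ldots,M\}^B$, then $\theta$ is an $(\eta+C/M)$-estimate.
\end{lemma}

\begin{proof}
Start the block process from $X_B(t)$ and couple it with the real process on days $t+1,\ldots,t+W$. Until an item is stray, both give the same items to the agents in $B$. So the expected fraction of these days on which $a$ really gets the item differs from $\Ex\,g_W(X_B(t))$ by at most the expected number of stray items on these days. Average over $t<T$. The real fractions average to $P_T$ up to an error of at most $W/T$, and each stray item is counted at most $W$ times. Lemma~\ref{lem:blocks} gives the first claim. By the same lemma and Markov's inequality, the probability that the spread of $B$ exceeds $M$ has time average at most $C/M$. This gives the second claim. \qed
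\end{proof}

The next lemma shows that the gap of almost $1-1/k$ in Reduction~\ref{red} cannot be widened.

\begin{lemma}\label{lem:couple}
Suppose that every item that can arrive at moment $\nu$ is liked by at most $k\geq2$ agents. For all $\xi,\xi'\in\{0,\ldots,M\}^B$,
\[
|g_W(\xi)-g_W(\xi')|\leq1-\frac1k+\frac{nM^2}{2W}.
\]
\end{lemma}

\begin{proof}
Couple the block processes from $\xi$ and $\xi'$. Consider an item that they allocate. Let $L,L'$ be their loads just before, let $F,F'$ be their feasible sets, and put $d=L-L'$. If the same agent wins in both, $d$ is unchanged. If the winners are $i\in F$ and $j\in F'$ with $i\neq j$, then
\[
d_j-d_i=(L_j-L_i)+(L'_i-L'_j).
\]
Both terms are non-negative. They are not both zero, since otherwise $i,j\in F\cap F'$ and the common order would not pick different winners. The change in $|d|^2$ is $2-2(d_j-d_i)\leq0$. If $F\cap F'=\emptyset$, both terms are positive and $|d|^2$ drops by at least $2$. Initially $|d|^2\leq nM^2$, so the feasible sets are disjoint for at most $nM^2/2$ allocated items.

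Now suppose that $F\cap F'\neq\emptyset$ at moment $\nu$. If $a$ wins with probability $1$ in one process, then its feasible set is $\{a\}$. So $a$ is also feasible in the other process and wins there with probability at least $1/k$. Otherwise both probabilities are at most $1/2$. In either case they differ by at most $1-1/k$. Averaging over the $W$ days gives the bound. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Fix the number $n$ of agents. Suppose that every item that can arrive at moment $\nu$ is liked by at most $k\geq2$ agents. For every rational $\epsilon>0$, problem {\sc LongRunEstimate}$(\eta_k+\epsilon)$ can be solved in deterministic time polynomial in the input size, $D$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
Compute $\rho$ by convex quadratic programming~\cite{ktk}, and the sets $R_o$ by linear programming. Put $M=\lceil2C/\epsilon\rceil$ and $W=\lceil nM^2/\epsilon\rceil$. For each $\xi\in\{0,\ldots,M\}^B$, compute $g_W(\xi)$ by the dynamic program over load vectors from~\cite{aagw}. It has $Wm$ stages and at most $(M+Wm+1)^n$ vectors, and all its probabilities are multiples of $Q^{-Wm}$. The running time is therefore as stated. Output the midpoint of the smallest and the largest value found. By Lemmas~\ref{lem:window} and~\ref{lem:couple}, the error is at most $\eta_k+nM^2/(4W)+C/M\leq\eta_k+\epsilon$. \qed
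\end{proof}

The instances in Theorem~\ref{thm:lower} have $D=2$ and $n=k+10$. For each fixed $k$, the two theorems therefore apply to the same class of instances.

\subsection{The Case of $2$ Agents}

\begin{theorem}\label{thm:two}
With $2$ agents and any rational $\epsilon>0$, problem {\sc LongRunEstimate}$(\epsilon)$ can be solved in deterministic time polynomial in the input size, $D$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
Take $M$ and $W$ as in Theorem~\ref{thm:upper}. If $B=\{a\}$, then $g_W$ is constant and we output its value. Otherwise $B=A$. Suppose that the totals of $\xi,\xi'\in\{0,\ldots,M\}^2$ have the same parity. In the proof of Lemma~\ref{lem:couple}, $d_1-d_2$ is then always even. So $|d|^2$ drops by at least $2$ whenever the winners differ, and $|g_W(\xi)-g_W(\xi')|\leq M^2/W$.

Let $p$ be the probability that an odd number of liked items arrives in a day. The total load after $t$ days is odd with probability $(1-(1-2p)^t)/2$. The time average of this tends to $\pi=0$ if $p=0$, and to $\pi=1/2$ otherwise. Output $(1-\pi)g_W(0,0)+\pi g_W(1,0)$. By Lemma~\ref{lem:blocks} and the first claim of Lemma~\ref{lem:window}, the error is at most $M^2/W+C/M\leq\epsilon$. \qed
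\end{proof}

\subsection{The Case of Unreliable Deliveries}

Reduction~\ref{red} relies on deliveries that never fail. Some such deliveries are necessary.

\begin{theorem}\label{thm:fail}
Suppose that at every moment an item that nobody likes arrives with positive probability. Then, for any number of agents and any rational $\epsilon>0$, an algorithm solves {\sc LongRunEstimate}$(\epsilon)$.
\end{theorem}

\begin{proof}
We may assume that $|B|\geq2$. View the block process at the start of each day, with the average load subtracted, as a Markov chain. Each agent in $B$ belongs to some $R_o\subseteq B$, and a day can bring one copy of $o$ and no other liked item. So a day can give its only item to any chosen agent of least load in $B$. Hence state $0$ is reachable from every state.

The proof of \eqref{eq:drift} applies to this chain, with $Z$ its state and with the sum restricted to $R_o\subseteq B$. Subtracting the new average can only lower the norm. By convexity, we can choose $y\in Y$ with $y_{oi}>0$ for all $o$ and all $i\in R_o$. The double sum is then at least a positive constant times the spread. By Foster's criterion the chain returns to a finite set in finite expected time. It follows that $0$ is positive recurrent and is reached with probability $1$ from every state. By the ergodic theorem, $g_W(\xi)$ converges as $W\to\infty$ to a limit that does not depend on $\xi$.

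Put $M=\lceil2C/\epsilon\rceil$. Increase $W$ until the values of $g_W$ on $\{0,\ldots,M\}^B$ differ by at most $\epsilon$, and output the midpoint of their range. Lemma~\ref{lem:window} bounds the error by $\epsilon$. \qed
\end{proof}

\section{Manipulations}\label{sec:manip}

Suppose that one agent submits the same insincere bids every day while the others bid sincerely. The agent's \emph{long-run gain} is the limit, if it exists, of their gain in expected utility over $T$ days divided by $T$.

\begin{theorem}\label{thm:manip}
Consider instances with $12$ agents, utilities in $\{0,1,2\}$, items liked by at most two agents and arrival probabilities in $\{0,1/2,1\}$. No algorithm distinguishes whether the long-run gain of a given agent from bidding $0$ for one given item is $0$ or at least $1/4$.
\end{theorem}

\begin{proof}
In $\mathcal{I}_{\mathcal{M},2,2}$, raise the utility of $a_1$ for $o^*$ to $2$. Let $a_1$ bid $0$ for the item shared with $b$ in R4. Then $b$ always receives this item, no signal occurs, and $a_1$ receives every copy of $o^*$. With either bid, the level of $a_1$ stays in $\{0,1\}$, so $a_1$ has $Tm/n$ or $Tm/n+1$ items after $T$ days. The long-run gain is therefore $1-\lim P_T$, where $P_T$ refers to $a_1$, $o^*$ and sincere bids. By the proof of Theorem~\ref{thm:lower}, this is $0$ if $\mathcal{M}$ does not halt, and at least $1/4$ if it does. \qed
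\end{proof}

\section{Related Work and Conclusion}\label{sec:rel}

We showed that $(k-1)/(2k)$ is the threshold for estimating long-run probabilities of \blike\ under periodic, independent arrivals of items liked by at most $k$ agents. Earlier hardness results for this mechanism concern finite horizons~\cite{aw}; see also the survey~\cite{survey}. Our guards develop a device from Reduction~3 in~\cite{aw}, where an agent is feasible for the last item only if they have received nothing before. With 0/1 utilities, the long-run expected utility per day is simply $\rho_i$, by the proof of Lemma~\ref{lem:blocks}. This agrees with the fluid limits of Alanyali and Hajek for least-load routing~\cite{ah}. The difficulty lies in predicting which items make up that rate.

The closest work in technique is by Gamarnik~\cite{gamarnik}. He embeds a counter machine with random restarts in a constrained random walk, and shows that comparing a stationary probability with a given rational number is undecidable. We borrow the idea of restarting such a simulation. In his setting the transition rules are part of the input, and stationary probabilities can still be approximated arbitrarily well given a Lyapunov function. Gamarnik and Katz~\cite{gk} use counter machines to prove that stability of priority queueing networks is undecidable. Undecidability of approximation is known for probabilistic automata and partially observable planning~\cite{mhc}, where one optimizes over sequences of actions. In our setting the allocation rule is fixed and there is nothing to optimize. Quadratic drift functions and coupling through common random choices are standard tools.

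Three questions remain. We do not know the best error for $3$ to $11$ agents. We do not know whether error exactly $\eta_k$ is achievable. Finally, Theorem~\ref{thm:upper} takes polynomial time only for a fixed number of agents, and it would be interesting to know whether this restriction is needed.

\end{document}
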